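# How accurately do cross-validation curves determine the Bayes error rate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a classifier is learned from $m$ pooled studies, randomized cross-validation (RCV) tends to be optimistic and cross-study validation (CSV) pessimistic. For two classes, i.i.d. studies and unlimited data per study, Chang and Geman proved that both error curves tend to the Bayes rate of the whole population. They asked whether this rate can be estimated from the part of the curves already observed. We answer the question in their model, for populations whose study densities lie below a common envelope of integral at most $W$, where $W\ge2$. Put $\lambda=m/W$. As $\lambda\to\infty$, there are two such populations whose curves coincide exactly up to $m$, with probability arbitrarily near one, while their Bayes rates differ by at least $(2\kappa-o(1))/\sqrt{\lambda\log\lambda}$. Here $\kappa=\beta\sqrt{\pi/8}\approx0.1756$ and $\beta$ is Bernstein's constant. If also $m\le W^2$, a linear extrapolation of the RCV curve alone has mean absolute error at most $(\kappa+o(1))/\sqrt{\lambda\log\lambda}$, so the constant is exact. We also find the order of the minimax error for all $m$ and $W$. In the worst case, the best use of the curves saves only a logarithmic factor in the number of studies, compared with waiting for them to meet.

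**Key words:** Bayes error, cross-study validation, learning curve, minimax lower bound, Bernstein's constant.

## 1 Introduction

An investigator who collects studies of the same two phenotypes can record two error rates each time a study is added. Randomized cross-validation pools the studies before splitting the samples, and gives $e_{RCV}(m)$. Cross-study validation withholds one entire study at a time, and gives $e_{CSV}(m)$. Ma et al (2014) proposed following the two curves until they meet, as a sign that the diversity of the population has been captured. Since studies are expensive, one would like to know in advance where the curves are heading.

Our starting point is the analysis of Chang and Geman (2015). They model studies as independent draws from a population and take the distribution within each sampled study to be known. They prove that $e_{CSV}(m)\ge e_{RCV}(m)$, that $\mathbb E[e_{RCV}(m)]$ is nondecreasing, and that both rates converge in probability to the population Bayes rate $e_{opt}$. In their Discussion they ask whether $e_{opt}$ can be estimated from the history of the two curves up to $m$.

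Extrapolating error curves is an old idea. Cortes et al (1994) estimate the common asymptote of training and test errors, and Mukherjee et al (2003) fit power laws to microarray learning curves. Both assume a parametric shape. Linear combinations of plug-in estimates at several sample sizes form the generalized jackknife of Schucany, Gray and Owen (1971), whose bias at fixed order is analyzed by Jiao and Han (2020).

Lower bounds are known for a different problem, in which individual observations are available. Without restrictions the Bayes rate cannot be estimated uniformly well [Devroye, Györfi and Lugosi (1996), §8.5]. With $S$ feature values and $m$ observations, the optimal error has order $\sqrt{S/(m\log m)}$ when $m\gtrsim S/\log S$ and $\log m\lesssim\log S$ [Valiant and Valiant (2011), Jiao, Han and Weissman (2018)]. The connection with approximation of $|t|$ goes back to Lepski, Nemirovski and Spokoiny (1999). For the $\ell_1$ norm of normal means, Cai and Low (2011) found the exact constant, involving Bernstein's, when the means are bounded, and the order when they are not. All of these bounds come from sampling noise. They do not measure what is lost by reducing studies to their error rates.

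We measure heterogeneity by a number $W\ge2$ that bounds the integral of a common envelope of the study densities. It plays the role of a number of sub-phenotypes. Let $\lambda=m/W$ and $\kappa=\beta\sqrt{\pi/8}$, where $\beta$ is Bernstein's constant. In the model of Chang and Geman we establish the following.

1. *As $\lambda\to\infty$, two populations can have identical curves up to $m$, with probability arbitrarily near one, and Bayes rates $(2\kappa-o(1))/\sqrt{\lambda\log\lambda}$ apart.* The agreement extends to every choice of training studies and test study.

2. *If $\lambda\to\infty$ and $m\le W^2$, a weighted sum of $e_{RCV}(1),\dots,e_{RCV}(m)$ estimates $e_{opt}$ with mean absolute error at most $(\kappa+o(1))/\sqrt{\lambda\log\lambda}$.* In this range the CSV curve does not even improve the worst-case constant.

3. *For small $\epsilon$, the number of studies needed to estimate $e_{opt}$ from the curves with worst-case mean absolute error $\epsilon$ is of order*
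$$\frac{W}{\epsilon^2\log\min(W,1/\epsilon)}.$$

The first result is a failure of identifiability, and it exceeds the sampling lower bounds by an unbounded factor when $\log\lambda=o(\log W)$. Rare studies can put a small kink in either curve at any chosen place. Superposed kinks can cancel any sufficiently small smooth difference between two pairs of curves. What remains is a problem of analytic continuation, which we solve to leading order.

The model is set out in §2 and the theorems are stated in §3. Two calculations follow in §4 and open questions in §5. The proofs are in §6.

## 2 Mathematical Formulation

Let $X\in\mathbf R^d$ be the observation, $Y\in\{1,2\}$ the class and $Z$ the study. Given $Z=z$, the class probabilities are $p_z(y)$ and the class-conditional densities are $f_z(x|y)$. A *population* consists of these and the law of $Z$. Define
$$f_z=p_z(1)f_z(\cdot|1)+p_z(2)f_z(\cdot|2),\qquad D_z=p_z(1)f_z(\cdot|1)-p_z(2)f_z(\cdot|2).$$
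The Bayes rate of the population is
$$e_{opt}=\frac12-\frac12\int|\mathbb E D_Z(x)|\,dx .$$

Let $Z_1,\dots,Z_m$ be i.i.d. copies of $Z$. For nonempty $A\subseteq[m]=\{1,\dots,m\}$, the Bayes rule for the pooled studies in $A$ selects class 1 where $\sum_{i\in A}D_{Z_i}>0$ and class 2 elsewhere. Its error rate on study $j$ is
$$e(A,j)=\frac12-\frac12\int D_{Z_j}(x)\Big(2\cdot\mathbb 1\Big\{\sum_{i\in A}D_{Z_i}(x)>0\Big\}-1\Big)dx .\tag{2.1}$$
The two curves are
$$e_{RCV}(k)=\frac1k\sum_{j\le k}e([k],j)=\frac12-\frac1{2k}\int\Big|\sum_{j\le k}D_{Z_j}\Big|\,dx,\qquad e_{CSV}(k)=\frac1k\sum_{j\le k}e([k]\setminus\{j\},j).$$
The *history* consists of $e_{RCV}(k)$ for $1\le k\le m$ and $e_{CSV}(k)$ for $2\le k\le m$. The *validation table* consists of all the numbers $e(A,j)$. It determines the history for every ordering of the studies. It also contains the analogue of the train-on-one, test-on-another array of Trippa et al (2015).

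Let $\mathcal P(W)$ be the set of populations, in any dimension, for which there is a function $g$ with
$$f_z\le g\ \text{ for all }z,\qquad\int g\,dx\le W .$$
This holds if every $f_z$ is a mixture of the same $W$ sub-phenotype densities. It also holds if no $f_z$ exceeds $W$ times the population density, or if $X$ takes at most $W$ values (represented by disjoint unit intervals). No smoothness or margin condition is imposed.

The minimax error is
$$R(m,W)=\inf_{\hat e}\ \sup_{\mathcal P(W)}\ \mathbb E|\hat e-e_{opt}|,$$
where $\hat e$ ranges over measurable functions of the history and may depend on $m$ and $W$. Throughout, $m\ge2$, $W\ge2$ and
$$\lambda=m/W,\qquad Q=\min(\lambda,W).$$

Bernstein's constant is
$$\beta=\inf_F\ \sup_{t\in\mathbf R}\big|F(t)-|t|\big|=0.28016\ldots,\tag{2.2}$$
the infimum being over entire functions of exponential type at most one. It is also the limit of $n$ times the error of best uniform approximation of $|t|$ on $[-1,1]$ by polynomials of degree $n$; see Varga and Carpenter (1985) and Lubinsky (2007). Recall that $\kappa=\beta\sqrt{\pi/8}$.

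## 3 Results

We begin with a simple case in which the curves say almost nothing about their limit.

**Example.** Let $n>m$, let $Z$ be uniform on $[n]$, and let $X$ take the values $a_1,\dots,a_n,b_1,\dots,b_n$. In study $z$ the classes are equally likely. Class 2 is uniform on $a_1,\dots,a_n$. Class 1 puts mass $\alpha$ on $a_z$ and $1-\alpha$ on $b_z$, where $m/n<\alpha<1$.

Because $\alpha>m/n$, the rule trained on $A$ selects class 1 at $a_i$ and at $b_i$ exactly when $i$ belongs to $Z_A=\{Z_l:l\in A\}$. Hence
$$e(A,j)=\frac{|Z_A|}{2n}+\frac12\mathbb 1\{Z_j\notin Z_A\},\qquad\text{whereas}\qquad e_{opt}=\frac\alpha2 .$$
The validation table does not depend on $\alpha$.

Here most sub-phenotypes have not been sampled. One might expect the ambiguity to vanish rapidly once $m$ is much larger than $W$. It vanishes only slightly faster than $\lambda^{-1/2}$.

**Theorem 1.** *For each $\epsilon>0$ there is $\lambda_0$ with the following property. If $W\ge2$ and $\lambda\ge\lambda_0$, then for all sufficiently large $N$ there are two populations in $\mathcal P(W)$, both with $d=1$, $p_z(1)=1/2$ for all $z$, and $Z$ uniform on $[N]$, such that*

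(i) *their validation tables are equal whenever $Z_1,\dots,Z_m$ are distinct, an event of probability at least $1-m^2/N$;*

(ii) *their Bayes rates differ by at least $(2\kappa-\epsilon)/\sqrt{\lambda\log\lambda}$.*

In the other direction, the RCV curve can be extrapolated without any assumption on its shape.

**Theorem 2.** *For each $\epsilon>0$ there is $Q_0$ with the following properties.*

(i) *If $Q\ge Q_0$, there are real weights $w_1,\dots,w_m$, depending only on $m,W,\epsilon$, such that throughout $\mathcal P(W)$,*
$$\mathbb E\Big|\sum_{k=1}^m w_k\,e_{RCV}(k)-e_{opt}\Big|\le\frac{\kappa+\epsilon}{\sqrt{\lambda\log Q}} .$$

(ii) *If $\lambda\ge Q_0$, there are real weights, again depending only on $m,W,\epsilon$, such that throughout $\mathcal P(W)$,*
$$\Big|\sum_{k=1}^m w_k\,\mathbb E[e_{RCV}(k)]-e_{opt}\Big|\le\frac{\kappa+\epsilon}{\sqrt{\lambda\log\lambda}} .$$

The expected curves in Theorem 1 differ by at most $m^2/N$. Part (ii) therefore shows that the constant $2\kappa$ cannot be increased, whatever the size of $W$. When $m>W^2$, the random fluctuations of the curves also matter, and the last theorem includes their effect.

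**Theorem 3.** *There are absolute constants $c,C>0$ such that, for all $m\ge2$ and $W\ge2$,*
$$c\,\min\Big\{1,\frac1{\sqrt{\lambda\log(2+Q)}}\Big\}\le R(m,W)\le C\min\Big\{1,\frac1{\sqrt{\lambda\log(2+Q)}}\Big\}.$$
*If $m/W\to\infty$ with $m\le W^2$, then*
$$R(m,W)=(1+o(1))\,\beta\sqrt{\frac{\pi W}{8\,m\log(m/W)}} .$$
*Both statements remain true if estimators may use the whole validation table.*

Solving the first statement for $m$ gives the number of studies announced in the Introduction.

## 4 Numerical Illustrations

Both illustrations are calculated from formulas; neither involves simulation.

**Illustration 1.** Take $m=7$ and $n=70$ in the Example. Then $\mathbb E[e_{CSV}(7)]=0.5$ and $\mathbb E[e_{RCV}(7)]=\frac12(1-(69/70)^7)\approx0.048$. The same table is compatible with every Bayes rate in $(0.05,0.5)$, which is nearly the whole gap.

For every $m$, the choice $n=10m$ forces any estimator based on the table to have worst-case error at least $0.225$. Now take instead one labeled patient from each study. This gives $m$ independent observations from a population with $20m$ feature values. By the results of Valiant and Valiant (2011) and Jiao, Han and Weissman (2018) quoted above, $e_{opt}$ can then be estimated with error $O(1/\sqrt{\log m})$, uniformly over all such populations with equally likely classes. For large $m$, one patient per study can thus be more informative than all the exact validation errors.

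**Illustration 2.** Let $W$ be an integer and let $Z=(i,s)$ be uniform on $[W]\times\{-1,1\}$. In study $(i,s)$ the classes are equally likely and uniform on opposite halves of $[i-1,i]$, with $s$ deciding which class has which half. Then $e_{opt}=\mathbb E[e_{CSV}(m)]=1/2$. By the central limit theorem, the expected gap is asymptotic to $(2\pi\lambda)^{-1/2}$ as $\lambda\to\infty$. The midpoint of the curves has bias equal to half of it.

The table gives the value of $m/W$ at which each leading term equals $\epsilon$.

| $\epsilon$ | Expected gap | Bias of midpoint | Minimax error ($m\le W^2$) |
|---|---|---|---|
| 0.01 | 1,592 | 398 | 72 |
| 0.005 | 6,366 | 1,592 | 227 |
| 0.001 | 159,155 | 39,789 | 3,746 |

The last column is not a guarantee at these sizes, since the lower-order terms in our proofs decay slowly.

## 5 Discussion

The Bayes rate can be estimated from the history under an envelope condition, and Theorem 3 says how well. Some restriction is necessary: letting $n\to\infty$ in the Example gives worst-case error $1/4$ for every $m$.

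Several questions remain. When $m>W^2$ we have the order of $R(m,W)$ but not its constant. The weights in Theorem 2 depend on $W$, and we have not studied adaptation to it. The populations in Theorem 1 contain many distinct studies and need not be mixtures of $W$ sub-phenotypes. For that smaller class Theorem 2 still applies, and the Example shows that order $W$ studies are necessary, but we do not know the exact rate.

Finally, everything here concerns the limit of unlimited data within each study. Extrapolation amplifies errors in the estimated curve, so with finite studies there will be a trade-off between their number and their size.

## 6 Proofs

The letters $c,C$ denote positive constants that may change from line to line. They are absolute, except in Lemma 5 and the proof of Theorem 2, where they may depend on $\epsilon$. Put $p=1/W$, so that $p\le1/2$ and $mp=\lambda$.

Theorem 1 rests on four lemmas. A *cell* is a finitely supported probability law $\nu$ on $[-1,1]$ with first absolute moment at most $p$. Let $\mu(\nu)$ be its mean and $S_k$ the sum of $k$ independent draws from it. With $\operatorname{sgn}0=0$, define
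$$r_k(\nu)=\frac{\mathbb E|S_k|}{k},\qquad v_k(\nu)=\mu(\nu)\,\mathbb E\operatorname{sgn}S_k .$$
Consider the linear formulas
$$L(\nu)=a_0+\sum_{k=1}^m a_kr_k(\nu)+\sum_{k=1}^m b_kv_k(\nu)$$
with real coefficients. The *error* of $L$ is the supremum of $\big|L(\nu)-|\mu(\nu)|\big|$ over all cells. Let $\delta^*$ be the infimum of these errors.

The first lemma uses the familiar duality between linear estimation and pairs of hypotheses; compare Donoho and Liu (1991).

**Lemma 1.** *If $0\le\delta<\delta^*$, then for all large $N$ there are two populations of the form described in Theorem 1 that satisfy (i) and whose Bayes rates differ by more than $W\delta$.*

**Proof.** Let $V(\nu)\in\mathbf R^{2m}$ list the $r_k(\nu)$ and $v_k(\nu)$. Let $K$ be the convex hull of the points $(V(\nu),|\mu(\nu)|)$. We claim that $K-K$ contains a point $(0,y)$ with $y>2\delta$.

Suppose not. The set $K-K$ is bounded, convex and symmetric, so its Minkowski functional is a norm on its span. On the subspace of this span where $V=0$, the functional $y$ has norm at most $2\delta$. Extend it by the Hahn–Banach theorem. The extension has the form $y-\ell(V)$ with $\ell$ linear. Thus $|\mu|-\ell(V)$ has oscillation at most $2\delta$ over all cells. Centering it gives $\delta^*\le\delta$, a contradiction.

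Consequently there are finitely supported distributions $\pi_0,\pi_1$ on cells which give the same mean to $V$, while their means of $|\mu|$ differ by more than $2\delta$.

We turn each such $\pi$ into a population. Draw $\nu$ from $\pi$, then $d_1,\dots,d_N$ independently from $\nu$, and an independent fair sign $s$. These variables take finitely many values, so they can be realized as step functions on $[0,W]$ with normalized Lebesgue measure. Choose $\eta(\nu)\in[0,1]$ so that $|d|+\eta(\nu)(1-|d|)$ has mean $p$ under $\nu$. On $[0,W]$ put
$$f_z=|d_z|+\eta(\nu)(1-|d_z|),\qquad D_z=s\,d_z,\qquad z\in[N].$$
Then $|D_z|\le f_z\le1$, $\int f_z=1$ and $\int D_z=0$. The densities $f_z(\cdot|1)=f_z+D_z$ and $f_z(\cdot|2)=f_z-D_z$, with equal class probabilities, define a population in $\mathcal P(W)$.

Suppose the sampled studies are distinct and $|A|=k$. Averaging over $s$ in (2.1) gives
$$e(A,j)=\frac12-\frac W2\int r_k\,d\pi\quad(j\in A),\qquad e(A,j)=\frac12-\frac W2\int v_k\,d\pi\quad(j\notin A).$$
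These values are the same for $\pi_0$ and $\pi_1$. Finally, $e_{opt}=\frac12-\frac W2\int r_N\,d\pi$, and $\big|r_N-|\mu|\big|\le N^{-1/2}$. □

The next lemma uses rare jumps to show that an accurate formula must be insensitive to small smooth changes of either curve. Write $\Delta^2h_k=h_{k+1}-2h_k+h_{k-1}$, and set
$$\rho=\frac1{9m},\qquad\chi=\frac1{1+2\rho}.$$

**Lemma 2.** *Suppose $\lambda\ge1$ and $L$ has error at most $\delta$. Put $M=1+m\delta$. For every complex sequence $h_0,\dots,h_m$ with $h_0=h_1=0$,*
$$\Big|\sum_{k=1}^m a_k\chi^kh_k\Big|+\Big|\sum_{k=1}^m b_k\chi^kh_k\Big|\le CMm^2\max_{1\le k<m}|\Delta^2h_k| .$$

**Proof.** The point mass at zero gives $|a_0|\le\delta$. Hence $|L(\nu)-a_0|\le2M/m$ for every cell with first absolute moment at most $1/m$. The point mass at $1/m$ then gives $|\sum_{k\ge1}(a_k+b_k)|\le2M$.

For $y\in\{1/2,1\}$ and irrational $j\in(0,m+1)$, consider the law with masses
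$$\rho\chi\ \text{ at }y,\qquad\rho\chi\ \text{ at }\frac{j-1}{2m},\qquad\chi\ \text{ at }-\frac1{2m}.$$
Its first absolute moment is at most $1/m\le p$. For $k\le m$, a single step equal to $y$ forces $S_k>0$. If there is no such step, then $2mS_k=nj-k\ne0$, where $n$ counts the steps of the second kind. Therefore
$$P_k(j):=\mathbb P(S_k<0)=\chi^k\sum_{n\ge0}\binom kn\rho^n\,\mathbb 1\{nj<k\},$$
$$N_k(j):=\frac{2m}k\,\mathbb E(-S_k)^+=\chi^k\sum_{n\ge0}\binom kn\rho^n\,\frac{(k-nj)^+}k .$$
Neither depends on $y$. Since $r_k=\mu+N_k(j)/m$ and $v_k=\mu(1-2P_k(j))$,
$$L(\nu)-a_0=\mu\Big[\sum_k(a_k+b_k)-2\sum_kb_kP_k(j)\Big]+\frac1m\sum_ka_kN_k(j).$$
The two values of $y$ give means that differ by $\rho\chi/2\ge1/(22m)$. The bracket is therefore at most $CM$ in absolute value. As $|\mu|\le1/m$, we obtain
$$\Big|\sum_kb_kP_k(j)\Big|+\Big|\sum_ka_kN_k(j)\Big|\le CM .$$
The displayed sums for $P_k$ and $N_k$ are right-continuous in $j$. Using them as definitions, this bound extends to $j=0,1,\dots,m$.

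Subtract the value at $j$ from the value at $0$ and divide by $\rho$. With $\gamma_n(k)=\frac1n\binom{k-1}{n-1}\rho^{n-1}$, we get, for $j\in[m]$,
$$\Big|\sum_kb_k\chi^kk\sum_{n\ge1}\gamma_n(k)\mathbb 1\{k\le nj\}\Big|+\Big|\sum_ka_k\chi^k\sum_{n\ge1}\gamma_n(k)\min(k,nj)\Big|\le CMm .\tag{6.1}$$

We now remove the terms with $n\ge2$. On $\mathbf C^m$ use the norm $\|u\|=|u_m|+\sum_{k<m}|u_k-u_{k+1}|$. This is the $\ell_1$ norm in the basis of steps $s^j_k=\mathbb 1\{k\le j\}$, $j\in[m]$. The norm of a linear functional is thus its largest absolute value on a step. Define
$$\mathcal A(u)=\sum_ka_k\chi^k(u_1+\dots+u_k),\qquad\mathcal B(u)=\sum_kb_k\chi^kk\,u_k .$$
Since $\gamma_1=1$, inequality (6.1) bounds each functional at $s^j$ plus a sum of perturbations indexed by $n\ge2$.

For $\mathcal B$, the $n$th perturbation is $\gamma_n(k)\mathbb 1\{k\le nj\}$. Its norm is at most $2\gamma_n(m)\le9^{1-n}$.

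For $\mathcal A$, it is the sequence of increments of
$$\gamma_n(k)\min(k,nj)=k\gamma_n(k)-(k-nj)^+\gamma_n(k),$$
where $\gamma_n(0)=0$. Each term on the right is a product of nonnegative, nondecreasing, convex sequences, so its increments are nonnegative and nondecreasing. The last increment of the first term is $\binom{m-1}{n-1}\rho^{n-1}\le9^{1-n}$. That of the second is no larger, because the left side is nondecreasing. The perturbation therefore has norm at most $4\cdot9^{1-n}$.

In both cases the perturbations have total norm at most $1/2$. Thus $\|\mathcal A\|\le CMm+\frac12\|\mathcal A\|$, and likewise for $\mathcal B$. Both norms are at most $CMm$.

Finally take $u_k=h_k-h_{k-1}$, and let $\bar u_k=h_k/k$ be its running mean. The two sums in the lemma are $\mathcal A(u)$ and $\mathcal B(\bar u)$. The running mean of a step has norm one, so $\|\bar u\|\le\|u\|$. Since $u_1=0$, we have $\|u\|\le2m\max_k|\Delta^2h_k|$. □

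For $\theta\in[-1,1]$, let $\nu_\theta$ be the cell with mass $p(1\pm\theta)/2$ at $\pm1$ and mass $1-p$ at zero. Then
$$G(t)=\frac{\sqrt\lambda}{p}\,L\big(\nu_{t/\sqrt\lambda}\big)$$
is a polynomial with real coefficients. If $L$ has error at most $\delta$, then
$$\big|G(t)-|t|\big|\le\delta\sqrt\lambda/p\qquad(-\sqrt\lambda\le t\le\sqrt\lambda).\tag{6.2}$$
For complex $t$ put $\Gamma(t)=\exp\{(-\operatorname{Re}t^2)^+/2\}$.

**Lemma 3.** *If $\lambda$ exceeds an absolute constant and $L$ has error at most $p/\sqrt\lambda$, then*
$$|G(t)|\le C\sqrt\lambda\,(1+|t|)^{15}\,\Gamma(t)\qquad(t\in\mathbf C,\ |t|\le\lambda^{1/4}).\tag{6.3}$$

**Proof.** Regard $r_k$ and $v_k$, evaluated at $\nu_\theta$, as polynomials in $\theta$, and put $r_0=v_0=0$. Differentiating the law of each step gives
$$r_{k+1}'=\frac p2\,\mathbb E\big(|S_k+1|-|S_k-1|\big)=p\,\mathbb E\operatorname{sgn}S_k .$$
Hence $v_k=\theta r_{k+1}'$.

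For an integer $s$ we have $|s|=\frac1{2\pi}\int_{-\pi}^\pi\frac{1-\cos s\omega}{1-\cos\omega}\,d\omega$. The characteristic function of $\nu_\theta$ is $\varphi=1-p+p(\cos\omega+i\theta\sin\omega)$. Let $\ell\in\{5,6\}$ and $\Pi(k)=(k-1)\cdots(k-\ell+1)$. Then $r_k^{(\ell)}=0$ for $k<\ell$, while for $k\ge\ell$,
$$r_k^{(\ell)}(\theta)=-\frac{(ip)^\ell}{2\pi}\int_{-\pi}^\pi\Pi(k)\,\varphi^{k-\ell}\,(\sin\omega)^{\ell-2}(1+\cos\omega)\,d\omega .\tag{6.4}$$
This polynomial identity also holds for complex $\theta$.

Take $\theta=t/\sqrt\lambda$ with $|t|\le\lambda^{1/4}$, and put $T=1+|t|^2$. The integrand is entire and periodic in $\omega$. We may therefore move the path to $\omega=x+i\operatorname{artanh}\theta$, $-\pi\le x\le\pi$. On this path,
$$\varphi=1-p+p\sqrt{1-\theta^2}\cos x,\qquad|\sin\omega|\le C(|x|+|\theta|),\qquad|\cos\omega|\le C .$$
We have $|\sqrt{1-\theta^2}|\le1+\eta$, where $\eta=(-\operatorname{Re}\theta^2)^+/2+|\theta|^4/4$. For $|x|\le\pi/2$ this gives $|\varphi|\le1-p(1-\cos x)+p\eta$. For the remaining $x$, since $p\le1/2$, we have $|\varphi|\le1-p+p|\theta|^2\le1-p/2$. In either case $|\varphi|\le\exp(-cpx^2+p\eta)$.

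Put $\psi=\varphi/\chi$, and note that $mp\eta\le\log\Gamma(t)+1/4$. For $\ell<k\le m$ it follows that
$$|\psi|^{k-1-\ell}\le Ce^{-ckpx^2}\Gamma(t),\qquad1+k|\psi-1|\le C(T+kpx^2).$$
The second difference of $\Pi(k)\psi^{k-\ell}$ equals
$$\psi^{k-1-\ell}\Big[\Delta^2\Pi(k)+2\big(\Pi(k+1)-\Pi(k)\big)(\psi-1)+\Pi(k+1)(\psi-1)^2\Big].$$
Its modulus is at most $Ck^{\ell-3}(T+kpx^2)^2e^{-ckpx^2}\Gamma(t)$. Insert this in (6.4), use $|\theta|^2\le T/(kp)$, and rescale $x$ by $\sqrt{kp}$. The result is
$$\big|\Delta^2\big(\chi^{-k}r_k^{(\ell)}\big)\big|\le Cp^\ell k^{\ell-3}(kp)^{-(\ell-1)/2}\,T^4\,\Gamma(t)\le Cp^3\lambda^{(\ell-5)/2}\,T^4\,\Gamma(t).$$
The final bound also holds for $1\le k\le\ell$, since the terms involved are then $O(p^\ell)$.

Now $v_k^{(5)}=\theta r_{k+1}^{(6)}+5r_{k+1}^{(5)}$. Hence the sequences $\chi^{-k}r_k^{(5)}$ and $\chi^{-k}v_k^{(5)}$ both have second differences at most $Cp^3T^5\Gamma(t)$ in modulus, and both vanish at $k=0,1$. Apply Lemma 2 to each, with $M=1+\sqrt\lambda$:
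$$|G^{(5)}(t)|\le\frac1{p\lambda^2}\cdot CMm^2p^3\,T^5\,\Gamma(t)\le C\sqrt\lambda\,T^5\,\Gamma(t).$$
Both $T$ and $\Gamma$ are nondecreasing along rays from zero. The difference between $G$ and its Taylor polynomial of degree four therefore satisfies (6.3). By (6.2), $|G|\le2$ on $[-1,1]$. The Taylor polynomial is thus $O(\sqrt\lambda)$ on that interval, and so are its five coefficients. This proves (6.3). □

**Lemma 4.** *Let $\lambda\to\infty$ along a sequence, and let $G=G_\lambda$ be real polynomials satisfying (6.3). Let $d_\lambda$ be the maximum of $\big|G(t)-|t|\big|$ on $[-\log\lambda,\log\lambda]$. Then*
$$\liminf\ d_\lambda\sqrt{\tfrac2\pi\log\lambda}\ \ge\ \beta .$$

**Proof.** Put $r=\log\lambda$ and define $\Omega>0$ by
$$\frac{\pi\Omega^2}4=\frac12\log\lambda+17\log\log\lambda .$$
Then $\Omega^2\sim\frac2\pi\log\lambda$. Suppose that, along a subsequence, $\Omega d_\lambda\to b<\beta$. In particular $\Omega d_\lambda\le1$ eventually.

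We first construct a harmonic majorant. Let $\mathcal D$ be the open upper half-plane with the two rays $\{\arg t\in\{\pi/4,3\pi/4\},\ |t|\ge\sqrt2\,\Omega\}$ removed. For $t\in\mathcal D$, the point $y=t^2/(2\Omega^2)$ avoids $[0,\infty)$ and $\pm i[1,\infty)$. With the principal root, $y+\sqrt{1+y^2}$ then lies in the right half-plane and avoids $[1,\infty)$. The cosine maps the strip $0<\operatorname{Re}\zeta<\pi/2$ conformally onto that region. So there is an analytic function $\zeta(t)$ with values in this strip such that
$$\cos\zeta=y+\sqrt{1+y^2},\qquad\text{and hence}\qquad t^2=\Omega^2(\cos\zeta-\sec\zeta).$$
The harmonic function
$$U(t)=\frac{\Omega^2}2\operatorname{Re}(\zeta+\tan\zeta)$$
has four properties.

(a) $U\ge0$, because $\operatorname{Re}\tan\zeta\ge0$ in the strip.

(b) $\liminf U\ge\pi\Omega^2/4$ at each point of the two rays, because $\operatorname{Re}\zeta\to\pi/2$ there.

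(c) $\log\Gamma\le U+\Omega^2/2$. Indeed, in the strip $\operatorname{Re}\cos\zeta>0$ and $|\sec\zeta-\tan\zeta|=|\tan(\pi/4-\zeta/2)|\le1$.

(d) $U(\tau/\Omega)=\operatorname{Im}\tau+o(1)$ uniformly for bounded $\tau$ in the upper half-plane, because $\zeta(\tau/\Omega)=-i\tau/\Omega^2+O(\Omega^{-6})$.

Consider the subharmonic function
$$V(t)=\log\Big|\frac{\Omega\,G(t)}{\Omega t+i}\Big|\qquad\text{on }\mathcal D\cap\{|t|<r\}.$$
For large $\lambda$, (6.3) gives $V\le\pi\Omega^2/4+\log\Gamma$. By (c), $V-U\le2\Omega^2$ throughout the domain. On the two rays $\Gamma=1$, so $\limsup(V-U)\le0$ there by (b). On $(-r,r)$ we have $\Omega|G(t)|\le|\Omega t|+1$, so $\limsup(V-U)\le\log2$ there by (a).

The function $\omega(t)=\frac2\pi\arg\frac{r+t}{r-t}$ is nonnegative and harmonic in the half-disc, and equals one on the semicircle. The maximum principle, with the two exceptional boundary points $\pm r$, gives
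$$V\le\log2+U+2\Omega^2\omega .$$
For bounded $\tau$ we have $\Omega^2\omega(\tau/\Omega)=O(\Omega/r)\to0$. By (d) and conjugate symmetry, $F_\lambda(\tau)=\Omega G(\tau/\Omega)$ therefore satisfies
$$|F_\lambda(\tau)|\le(2+o(1))(1+|\tau|)\,e^{|\operatorname{Im}\tau|}$$
uniformly on compact subsets of $\mathbf C$. By Montel's theorem, a subsequence converges to an entire function $F$ of exponential type at most one. On the real line $\big|F(\tau)-|\tau|\big|\le b<\beta$, contradicting (2.2). □

**Proof of Theorem 1.** We claim that along every sequence of pairs $(m,W)$ with $\lambda\to\infty$,
$$\liminf\ W\delta^*\sqrt{\lambda\log\lambda}\ \ge\ \beta\sqrt{\pi/2}=2\kappa .$$
Otherwise, along a subsequence, there are formulas $L$ whose errors $\delta$ satisfy $W\delta\sqrt{\lambda\log\lambda}\le b\sqrt{\pi/2}$ for a fixed $b<\beta$. Eventually $\delta\le p/\sqrt\lambda$, so Lemma 3 applies. By (6.2), $d_\lambda\sqrt{\frac2\pi\log\lambda}\le b$, which contradicts Lemma 4. The theorem now follows from Lemma 1. □

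For Theorem 2 we must recover $|t|$ from the values $\mathbb E|t+\sqrt v\,\xi|$, $v\ge1$, where $\xi$ is standard normal. Extrapolation in a noise variance is the idea behind the SIMEX method of Cook and Stefanski (1994). We carry it out with a contour integral of Carleman type; see Aizenberg (1993).

**Lemma 5.** *Fix $\epsilon>0$. For all large $\Omega$ there is a real function $w$ on $\mathbf R$ with $\int w=1$ such that*
$$\sup_{t\in\mathbf R}\Big|\int w(y)\,\mathbb E\big|t+\sqrt{\cosh y}\,\xi\big|\,dy-|t|\Big|\le\frac{\beta+\epsilon}\Omega,\qquad\int|w(y)|\cosh y\,dy\le C\Omega^2e^{\pi\Omega^2/4}.$$

**Proof.** For real $h\in C_c^\infty(-1,1)$ with $h(0)=1$, put
$$E_h(t)=\frac1\pi\int_{\mathbf R}\frac{1-h(\omega^2)}{\omega^2}\cos\omega t\,d\omega .$$
We first find $h$ with $\sup|E_h|\le\beta+\epsilon/2$.

Start with any admissible $h_0$. By the Riemann–Lebesgue lemma, $E_{h_0}$ vanishes at infinity. Since $|t|=\frac1\pi\int(1-\cos\omega t)\omega^{-2}d\omega$, the function $F_0=|t|+E_{h_0}$ extends to an entire function of type less than one. By (2.2), symmetrization and a slight dilation, there is a real even entire $F$ of type less than one with $\sup\big|F-|t|\big|\le\beta+\epsilon/4$.

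Choose an even Schwartz function $\phi$ with $0\le\phi\le1=\phi(0)$ and compactly supported Fourier transform. For small $\eta>0$, the function $(F-F_0)(t)\phi(\eta t)$ has type less than one and decays rapidly on $\mathbf R$. By the Paley–Wiener theorem, its Fourier transform is smooth, even and compactly supported in $(-1,1)$. A smooth even function of $\omega$ is a smooth function of $\omega^2$ [Whitney (1943)]. Hence
$$(F-F_0)(t)\,\phi(\eta t)=\frac1\pi\int h_1(\omega^2)\cos\omega t\,d\omega$$
for some real $h_1\in C_c^\infty(-1,1)$. With $h(u)=h_0(u)-uh_1(u)$ we obtain
$$E_h(t)=\phi(\eta t)\big(F(t)-|t|\big)+\big(1-\phi(\eta t)\big)E_{h_0}(t).$$
The last term tends to zero uniformly as $\eta\to0$, which gives the required $h$.

Next, for $\operatorname{Re}v\ge0$ define
$$B_v(t)=\frac1\pi\int_{\mathbf R}\frac{1-e^{-v\omega^2/2}}{\omega^2}\cos\omega t\,d\omega .$$
This is analytic in $\operatorname{Re}v>0$ and equals $\mathbb E|t+\sqrt v\,\xi|-|t|$ for $v\ge0$. It satisfies
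$$\Omega B_v(t)=B_{\Omega^2v}(\Omega t),\qquad\sup_t|B_v(t)-B_{v'}(t)|\le C|v-v'|^{1/2}.\tag{6.5}$$
The inequality follows by bounding the difference of exponentials by $\min(2,|v-v'|\omega^2/2)$.

Let $H(z)=\int h(u)e^{uz}du$. Integration by parts gives $|H(z)|\le Ce^{|\operatorname{Re}z|}(1+|z|)^{-2}$. Put $a=\Omega^2/2$ and $K(\zeta)=aH(a\zeta)e^{\zeta^2}$, and define
$$I=\frac1{2\pi i}\int_{\operatorname{Re}\zeta=\pi/2}K(\zeta)\,d\zeta,\qquad J(t)=\frac1{2\pi i}\int_{\operatorname{Re}\zeta=\pi/2}B_{\sin\zeta}(t)\,K(\zeta)\,d\zeta .$$
We have $\operatorname{Re}\sin\zeta>0$ for $0<\operatorname{Re}\zeta\le\pi/2$, and $e^{\zeta^2}$ has Gaussian decay vertically. Both paths can therefore be moved to $\operatorname{Re}\zeta=1/a$. Substituting $z=a\zeta$,
$$\Omega J(t)=\frac1{2\pi i}\int_{\operatorname{Re}z=1}B_{2a\sin(z/a)}(\Omega t)\,e^{z^2/a^2}H(z)\,dz .$$
On this line $|a\sin(z/a)|\le|z|e^{|z|/a}$ and $|e^{z^2/a^2}|=e^{(2-|z|^2)/a^2}$. The integrand is thus at most $C|z|^{-3/2}$ in modulus, uniformly in $t$ and $a\ge1$. By (6.5) and dominated convergence, uniformly in $t$,
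$$\Omega J(t)=\frac1{2\pi i}\int_{\operatorname{Re}z=1}B_{2z}(\Omega t)H(z)\,dz+o(1)=E_h(\Omega t)+o(1).$$
The second equality uses Fubini's theorem and the inversion formula $\frac1{2\pi i}\int H(z)e^{-uz}dz=h(u)$. In the same way, $I\to h(0)=1$.

Both $I$ and $J(t)$ are real by conjugate symmetry, and $\sin(\pi/2+iy)=\cosh y$. Take
$$w(y)=\frac{\operatorname{Re}K(\pi/2+iy)}{2\pi I}.$$
Then $\int w=1$ and the approximation error is $J(t)/I$. Also $|w(y)|\le Cae^{\pi a/2}e^{-y^2}$, which gives the second bound. □

**Proof of Theorem 2.** Let $w$ be as in Lemma 5, and put $\Xi=\int|w|\cosh y\,dy$ and $k(y)=\lceil m/\cosh y\rceil\in[m]$. The estimator is
$$\hat e=\int w(y)\,e_{RCV}(k(y))\,dy,$$
which is a weighted sum of $e_{RCV}(1),\dots,e_{RCV}(m)$.

Fix $x$. Let $\mu,\sigma^2$ be the mean and variance of $D_Z(x)$, and let $S_k=\sum_{j\le k}D_{Z_j}(x)$. We use the mean central limit theorem [Goldstein (2010)]: when $\sigma>0$, the Wasserstein-1 distance between $S_k$ and $k\mu+\sigma\sqrt k\,\xi$ is at most $\mathbb E|D_Z(x)-\mu|^3/\sigma^2$. Here this is at most $2g(x)$, and the distance is zero when $\sigma=0$.

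Moreover $\sigma\le g(x)$, and $0\le u^{-1/2}-\lceil u\rceil^{-1/2}\le1/u$ for all $u>0$. Hence
$$\left|\frac{\mathbb E|S_{k(y)}|}{k(y)}-\mathbb E\Big|\mu+\sigma\sqrt{\tfrac{\cosh y}{m}}\,\xi\Big|\right|\le\frac{3g(x)\cosh y}m .$$
Lemma 5, rescaled by $\sigma/\sqrt m$, now gives
$$\left|\int w(y)\frac{\mathbb E|S_{k(y)}|}{k(y)}\,dy-|\mu|\right|\le\frac{(\beta+\epsilon)\sigma}{\Omega\sqrt m}+\frac{3g(x)\,\Xi}m .$$
Since $\sigma^2(x)\le g(x)\,\mathbb Ef_Z(x)$, the Cauchy–Schwarz inequality yields $\int\sigma\,dx\le\sqrt W$. Integrating over $x$,
$$|\mathbb E\hat e-e_{opt}|\le\frac{\beta+\epsilon}{2\Omega\sqrt\lambda}+\frac{3\,\Xi}{2\lambda}.\tag{6.6}$$
Replacing one study changes $e_{RCV}(k)$ by at most $1/k$, so its variance is at most $1/k$ by the Efron–Stein inequality. Therefore
$$\mathbb E|\hat e-\mathbb E\hat e|\le\Xi/\sqrt m.\tag{6.7}$$

Choose $\Omega$ by $\pi\Omega^2/4=\frac12\log Q-2\log\log Q$. Then $\Xi\le C\sqrt Q/\log Q$. Both $1/\lambda$ and $1/\sqrt m$ are at most $(\lambda Q)^{-1/2}$. The terms involving $\Xi$ in (6.6) and (6.7) are thus $O(1/(\sqrt\lambda\,\log Q))$. The remaining term is
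$$\frac{(1+o(1))(\beta+\epsilon)\sqrt{\pi/8}}{\sqrt{\lambda\log Q}}.$$
As $\sqrt{\pi/8}<1$, this proves (i). For (ii), use $\lambda$ in place of $Q$ when choosing $\Omega$, and apply (6.6) alone. □

**Proof of Theorem 3.** We prove the upper bounds for the history and the lower bounds for the table.

For large $Q$ the upper bound is Theorem 2. For bounded $Q$ use $e_{RCV}(m)$ itself. Its bias is at most $\frac12\int\sigma\,dx/\sqrt m\le\frac12\lambda^{-1/2}$, its standard deviation is at most $m^{-1/2}$, and its error never exceeds one.

For the two populations of Theorem 1, the risks of any estimator sum to at least $1-m^2/N$ times the difference of the Bayes rates. Letting $N\to\infty$ gives the lower bound $(\kappa-o(1))/\sqrt{\lambda\log\lambda}$ as $\lambda\to\infty$. When $m\le W^2$ we have $Q=\lambda$, so the asymptotic formula follows. This also gives the lower bound of the stated order for $\lambda_0\le\lambda\le W$, where $\lambda_0$ is an absolute constant. The minimax error is nonincreasing in $m$, so comparison with $\lceil\lambda_0W\rceil$ studies gives a constant lower bound for $\lambda<\lambda_0$.

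It remains to prove the lower bound $c/\sqrt{\lambda\log W}$ when $m>W^2$. This part is the standard moment-matching argument of Lepski, Nemirovski and Spokoiny (1999). Let $n=\lfloor W\rfloor$ and use the studies $(i,s)$ of Illustration 2, with $i$ uniform on $[n]$ and $\mathbb E(s\mid i)=\theta_i$. These populations lie in $\mathcal P(W)$, and
$$e_{opt}=\frac12-\frac1{2n}\sum_{i=1}^n|\theta_i| .$$
The table is a function of $Z_1,\dots,Z_m$ that does not involve $\theta$. It therefore suffices to bound estimators based on these labels.

Let $\ell$ be the smallest even integer with $2^\ell\ge8n$. There are two probability laws on $[-1,1]$ whose moments agree up to order $\ell$ and whose first absolute moments differ by at least $c/\ell$ [Cai and Low (2011), Lemma 1]. Scale them by $\theta_0=\sqrt{\ell n/(4em)}\le1$, and form two priors by drawing the $\theta_i$ independently from one or the other.

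Condition on the sampled indices, and let $N_i$ count the occurrences of $i$. Relative to fair signs, the signs at index $i$ have density $\mathbb E\prod_j(1+\theta_is_j)$, the expectation being over the prior. Expand the product and use orthogonality. The total variation distance between the two laws of these signs is at most
$$\Big(\sum_{q>\ell}\binom{N_i}q\theta_0^{2q}\Big)^{1/2}.$$
Since $\mathbb E\binom{N_i}q\le(m/n)^q/q!$, its expectation is at most $(\sum_{q>\ell}4^{-q})^{1/2}\le2^{-\ell}$. The two laws of all the labels are thus within $n2^{-\ell}\le1/8$ in total variation.

The prior means of $e_{opt}$ differ by some $\Delta\ge c\theta_0/\ell$, and its prior standard deviations are at most $\theta_0/\sqrt n$. The two average risks of any estimator therefore sum to at least $\frac78\Delta-2\theta_0/\sqrt n$. For $n$ above an absolute constant, this is at least $\Delta/2\ge c/\sqrt{\lambda\log W}$.

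For the remaining $n$, compare $\theta_i\equiv0$ with $\theta_i\equiv1/(2\sqrt m)$. The Bayes rates differ by $1/(4\sqrt m)$. The chi-square divergence between the laws of the labels is at most $e^{1/4}-1$, so their total variation distance is below $1/2$. This gives the lower bound $c/\sqrt m$, which has the required order because $W$ is bounded. □
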